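# Provable Limits on the Benefit of CutMix: Sharp Thresholds for Vanilla SGD and a Reversed Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh and Yun (2024) proved that a two-layer convolutional network trained by full-batch gradient descent learns rarer features with Cutout than without augmentation, and rarer ones still with CutMix. We show that this ordering does not extend to stochastic gradient descent (SGD). We keep their data, network and loss. We assume a bounded number of features, a leaky slope that is at least inverse polylogarithmic, small initialization, and polynomially many steps. A single epoch of vanilla SGD then learns every feature. For constant step sizes $\eta\le1$ and batch size $B$, we find the frequency at which accuracy on a feature jumps from $1/2$ to $1$, including the leading constant, outside a polylogarithmic window of $\eta/B$. We also find a critical batch size above which no non-increasing step-size schedule learns a rare feature. Finally, with eight patches, one common feature and a suitable step size, the ordering reverses. After two epochs of the same optimizer, vanilla training is almost perfect, while CutMix is at chance on every rare feature.

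## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) fills that part from a second image and mixes the two labels. Oh and Yun (2024) explain their success with a model that has three levels of feature frequency and two levels of noise. Vanilla training (ERM) memorizes the strong noise and learns only common features. Cutout sometimes hides the strong noise, so it also learns rare features. CutMix equalizes the outputs of all patches, so it learns even extremely rare features.

These theorems concern full-batch gradient descent with a small step size, whereas both augmentations are normally used with SGD. We therefore ask: *how far beyond full-batch training does the ordering ERM < Cutout < CutMix hold?*

The answer depends on the first epoch. Memorized noise suppresses the gradient of an example only after that example has been visited. In full-batch training, one step uses up all first visits. In small-batch training, most first visits come after the common features have been fitted, and rare features can catch up. CutMix has an additional problem. Its soft labels make it memorize some noise with the wrong sign, and the network compensates by enlarging the common features.

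### 1.1 Our Contributions

Let $n$ be the sample size, $\rho_k$ the frequency of feature $k$, $\alpha$ the strength of feature noise, and $\tau$ the squared norm of the strong noise. All results use Assumption 2.3, which bounds the number of features and the training time.

- **An exact threshold (Theorem 3.1).** For a constant step size $\eta\le1$ with $\eta/B\gg1/\tau$, vanilla SGD run for $T$ steps, and at least one epoch, learns feature $k$ above the threshold
$$(1+\beta^2)\,\rho_kn\,\eta/B=4\alpha\log(\eta T)$$
and is at chance below it. Here $\beta$ is the leaky slope. In particular, one epoch with $\eta=B=1$ attains the test accuracy proved for CutMix. We also obtain the exact threshold for $\eta/B=O(1/\tau)$, which includes full-batch training.
- **A critical batch size (Theorem 3.3).** Consider a feature with $\rho_kn\ll\alpha\tau$. One epoch can learn it if $B\ll\rho_kn/\alpha$. If $B\gg\rho_kn/\alpha$, every non-increasing schedule of total length at least one fails, however large its steps.
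- **A reversal (Theorem 3.4).** With eight patches, one common feature, $B=2$ and a polynomially wide range of step sizes, CutMix is at chance on all other features after its second epoch. Under one more condition of Oh and Yun, subsequent vanilla training does not repair this. For their example distribution, there are such step sizes at which vanilla SGD learns everything.

### 1.2 Related Works

**Feature Learning and Data Augmentation.** Patch models of this kind go back to Allen-Zhu and Li (2023). Shen et al. (2022), Zou et al. (2023), and Oh and Yun (2024) use them to separate augmented from vanilla training under full-batch gradient descent. Shen et al. list the use of full batches among restrictions that did not seem essential. In the model of Oh and Yun, we find that it is essential. Our bookkeeping uses the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023). The use of feature noise to force chance-level accuracy comes from Oh and Yun.

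**Step Size and Batch Size.** SGD can generalize better than gradient descent in convex problems (Amir et al., 2021). Freshness of samples is among the mechanisms for large learning rates discussed by Ranade and Sahai (2026). Li et al. (2019) prove a benefit of large learning rates using injected Gaussian noise. The closest result is that of Lu et al. (2023), who show that large-step SGD learns weak features in a patch model. They use the squared loss and assume that the predictions oscillate. Our result for vanilla SGD involves no oscillation and has a matching lower bound. Dependence on $\eta/B$, and its breakdown at large batches, are familiar empirically (Goyal et al., 2017; Smith et al., 2020).

**Drawbacks of Mixed Labels.** Liu et al. (2023) attribute the harm of over-training with Mixup to the label noise it creates. Chidambaram and Ge (2024) show that label augmentation favors low-variance features. The failure in Theorem 3.4 has a different cause: it occurs on a distribution where the CutMix objective, optimized with full batches, gives an almost perfect classifier.

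## 2 Problem Setting

The distribution and network are those of Oh and Yun (2024).

### 2.1 Data Distribution

**Definition 2.1.** Fix orthonormal features $\{v_{s,k}\}_{s\in\{\pm1\},k\in[K]}\subset\mathbb R^d$ and probabilities $\rho_1\ge\dots\ge\rho_K$. Let $\Lambda=I-\sum_{s,k}v_{s,k}v_{s,k}^\top$. An example has a uniform label $y\in\{\pm1\}$ and an input $X=(x^{(1)},\dots,x^{(P)})$ containing, in uniformly random positions:

- one *feature patch*, equal to $v_{y,k}$ with probability $\rho_k$;
- one *dominant patch* $\alpha u+\xi$, with $u$ uniform on $\{v_{1,1},v_{-1,1}\}$ and $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$;
- $P-2$ *background patches* with law $N(0,\sigma_{\rm b}^2\Lambda)$.

These draws are independent. We write $\tau=\sigma_{\rm d}^2d$.

### 2.2 Neural Network Architecture

**Definition 2.2.** For $W=(w_1,w_{-1})$, let
$$f_W(X)=\sum_{p\in[P]}h(x^{(p)}),\qquad h(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle).$$
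The activation satisfies $\phi(0)=0$. Its derivative equals $\beta\in(0,1]$ on $(-\infty,0]$, equals $1$ on $[r,\infty)$, and is linear in between.

We write $\mathrm{Acc}_k(W)$ for the probability that $yf_W(X)>0$ on a fresh example with feature index $k$. The test accuracy is $\sum_k\rho_k\mathrm{Acc}_k(W)$.

### 2.3 Training Methods

We draw $n$ independent examples and initialize $w_{\pm1}^{(0)}\sim N(0,\sigma_0^2I)$ independently. The batch size $B$ divides $n$. Each epoch cuts a new uniformly random ordering of the examples into $n/B$ batches. Let $I_t$ be the batch at step $t$, and let $\ell(z)=\log(1+e^{-z})$.

**Vanilla SGD** takes a gradient step of deterministic size $\eta_t$ on $\frac1B\sum_{i\in I_t}\ell(y_if_W(X_i))$. For $B=n$ and constant steps, this is the ERM of Oh and Yun.

**CutMix SGD** uses $B=2$. For a batch $\{i,j\}$, draw $|S|$ uniformly from $\{0,\dots,P\}$, and then a uniform $S\subset[P]$ of that size. Let $X_{i,j,S}$ agree with $X_i$ on $S$ and with $X_j$ elsewhere, and set
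$$L_{i,j,S}=\tfrac{|S|}P\,\ell(y_if_W(X_{i,j,S}))+\big(1-\tfrac{|S|}P\big)\,\ell(y_jf_W(X_{i,j,S})).$$
We take a gradient step on $\frac12(L_{i,j,S}+L_{j,i,S})$. The mask law and the mixed loss are those of Oh and Yun, with partners chosen within the batch.

### 2.4 Assumptions on the Choice of Problem Parameters

All limits are as $d\to\infty$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le b\log^Cd$ for some constant $C$. We write $a\ll b$ if $(a/b)\log^Cd\to0$ for every $C$, and $a\sim b$ if $a/b\to1$. "With high probability" means with probability $1-d^{-\omega(1)}$.

**Assumption 2.3.**

1. $P,K=O(1)$ and $1/\beta\lesssim1$. The number of steps is $T\le d^{O(1)}$.
2. $n\ll\alpha\sqrt d$ and $\rho_Kn\gg1$.
3. $1\ll\tau=o(n)$ and $\sigma_{\rm b}\ll\sigma_{\rm d}$.
4. $r+\sigma_0\sqrt\tau\ll\alpha\ll1$.

The bounds on $K$ and $1/\beta$ are our additions. The other conditions on the data, network and initialization follow from conditions A1–A8 of Oh and Yun, with the initialization bound in A8 taken in the form $\sigma_0\sigma_{\rm d}^2d\ll\alpha$. We drop their bound on the step size.

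**Running Example.** We use their example parameters with one feature of each kind, so $K=3$:
$$P=8,\quad n=d^{0.4},\quad\alpha=d^{-0.02},\quad\sigma_{\rm d}=d^{-0.305},\quad\sigma_{\rm b}=d^{-0.375},$$
$$\rho_2=d^{-0.1},\quad\rho_3=d^{-0.195},\quad r=d^{-0.2},\quad\beta=1/\mathrm{polylog}(d).$$
We lower the initialization to $\sigma_0=d^{-1/2}$, so that the bound above holds. Here $\tau=d^{0.39}$.

## 3 Main Results

Assumption 2.3 is in force throughout. We begin with vanilla training.

**Theorem 3.1.** *Run vanilla SGD with constant step size $\eta\le1$ for $T\ge n/B$ steps, where $\eta T\tau/n\to\infty$. Suppose that one of the two cases below applies, and define*
$$Q_k=\frac{\rho_kn}{2\alpha\log(\eta T)}\times\begin{cases}(1+\beta^2)\,\eta/(2B)&\text{if }\eta/B\gg1/\tau,\\ \log(\eta T\tau/n)/\tau&\text{if }\eta/B=O(1/\tau).\end{cases}$$
*For every constant $c\in(0,1)$, with high probability:*

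- *(Almost perfect above the threshold): If $Q_k\ge1+c$, then $\mathrm{Acc}_k(W^{(T)})=1-d^{-\omega(1)}$.*
- *(Random below the threshold): If $Q_k\le1-c$, then $\mathrm{Acc}_k(W^{(T)})=\frac12\pm d^{-\omega(1)}$.*

The proof is in Appendix B.2. For full-batch ERM, Oh and Yun prove failure when $\rho_kn\ll\alpha^2\tau$ and success when $\rho_k=\Theta(1)$. The second case closes this gap. The transition is at
$$\rho_kn=2\alpha\tau\,\frac{\log(\eta T)}{\log(\eta T\tau/n)}.$$
Thus their $\alpha^2$ can be improved to $\alpha$, and no further. In the first case, the threshold does not depend on the noise strength at all.

**Corollary 3.2.** *For $\eta=B=1$ and $T\ge n$, vanilla SGD has test accuracy $1-d^{-\omega(1)}$ with high probability.*

Indeed, $Q_k\gtrsim\rho_kn/\alpha\gg1$ for every $k$. This matches the accuracy guarantee for full-batch CutMix, using only $n$ gradients of single unaugmented images.

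Theorem 3.1 suggests compensating for a larger batch with a larger step. The next result shows where this stops working.

**Theorem 3.3.** *Suppose $\rho_kn\ll\alpha\tau$. With high probability, vanilla SGD satisfies the following.*

- *(Small batches succeed): If $B\ll\rho_kn/\alpha$, $\eta_t=1$ and $T\ge n/B$, then $\mathrm{Acc}_k(W^{(T)})=1-d^{-\omega(1)}$.*
- *(Large batches fail): If $B\gg\rho_kn/\alpha$, then $\mathrm{Acc}_k(W^{(T)})=\frac12\pm d^{-\omega(1)}$ for every schedule $\eta_1\ge\eta_2\ge\dots\ge0$ with $\sum_{t\le T}\eta_t\ge1$.*

The proof is in Appendix B.3. There is no upper bound on $\eta_1$. The hypothesis on $\rho_k$ covers both the rare and the extremely rare features of Oh and Yun.

Our last result shows that CutMix can be strictly worse than vanilla training.

**Theorem 3.4.** *Suppose $P=8$ and $\rho_2n\ll\alpha\tau$. Run CutMix SGD with a constant step size satisfying $1/\tau\ll\eta\ll r$ and $\eta\le n^{-1/2}$. With high probability, for all $k\ge2$:*

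- *(Random after two epochs): $\mathrm{Acc}_k(W^{(T)})=\frac12\pm d^{-\omega(1)}$ for $3n/4\le T\le n$, that is, throughout the second half of the second epoch.*
- *(Not repaired by vanilla training): Suppose also $\alpha n\ll\tau$. The same conclusion holds if the two epochs are followed by polynomially many steps of vanilla SGD with the same $\eta$ and $B$.*

The proof is in Appendix C. The condition $\alpha n\ll\tau$ follows from A7 of Oh and Yun and holds in the running example.

If in addition $\eta\gg\alpha/(\rho_Kn)$, Theorem 3.1 shows that vanilla SGD with the same $\eta$ and $B$ is almost perfect from the end of its first epoch onward. In the running example, the reversal therefore holds whenever $d^{-0.225}\ll\eta\ll d^{-0.2}$. The table gives the limiting accuracies in that example.

| Training method | Rare | Extremely rare |
|---|---|---|
| Full-batch ERM (Oh and Yun) | 1/2 | 1/2 |
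| Full-batch Cutout (Oh and Yun) | 1 | 1/2 |
| Full-batch CutMix (Oh and Yun) | 1 | 1 |
| Vanilla SGD, one epoch, $\eta=1$, $B=d^{0.35}$ | 1/2 | 1/2 |
| Vanilla SGD, one epoch, $\eta=1$, $B=d^{0.27}$ | 1 | 1/2 |
| Vanilla SGD, one epoch, $\eta=1$, $B=1$ | 1 | 1 |
| Vanilla SGD, two epochs, $\eta=d^{-0.21}$, $B=2$ | **1** | **1** |
| CutMix SGD, two epochs, $\eta=d^{-0.21}$, $B=2$ | **1/2** | **1/2** |

## 4 Overview of Analysis

Gaussian noise contributes very little on a test example. The prediction is decided by the true feature and the feature noise $\alpha u$, which points to the wrong class half of the time. A feature is therefore classified correctly when its output exceeds $\alpha$ times the output of the most common features.

### 4.1 Vanilla Training

The common features limit their own growth, because fitting them shrinks the gradient. Their output is about $\log(\eta T)$.

An example with an unlearned feature has loss derivative about $-1/2$ at its first visit. If $\eta/B\gg1/\tau$, that visit memorizes its noise and later visits contribute almost nothing. The feature collects $\rho_kn/2$ updates of weight $\eta/(2B)$. If instead $\eta/B=O(1/\tau)$, memorization is gradual and each example contributes a weight of order $\log(\eta T\tau/n)/\tau$. Comparing these totals with $\alpha\log(\eta T)$ gives $Q_k$.

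With large batches, steps larger than one do not help. The first step already raises the common features to order $\eta_1$, so both sides of the comparison scale together.

### 4.2 CutMix Training

Under CutMix, a prediction can exceed its soft label, and the resulting update has the wrong sign. At the end of the first epoch, nearly 16% or more of the dominant patches vote against their own label, with strength about $\eta\tau\gg1$.

In the second epoch, these votes cause confident errors. We show that the errors are frequent enough to give the common features a positive drift until their outputs are also about $\eta\tau$. A rare feature has output $\tilde O(\eta\rho_kn)\ll\alpha\eta\tau$, so the feature noise overrides it.

## 5 Conclusion

In this model, the advantage of Cutout and CutMix over vanilla training depends on the optimizer. Changing only the batch size of vanilla SGD reproduces all three full-batch outcomes, and CutMix can lose to vanilla training under an identical budget.

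**Limitations.** We assume bounded $K$, so rare features have vanishing total mass. This is why we report accuracy for each feature. Theorem 3.1 omits the window in which $\tau\eta/B$ diverges at most polylogarithmically. Theorem 3.3 does not cover warm-up. Theorem 3.4 does not describe CutMix continued beyond two epochs, and we expect it to recover eventually. We do not analyze Cutout under SGD.

## Appendix A: Proof Preliminaries

Let $V_v$ be the set of training examples with feature $v$, and let $\psi(z)=1/(1+e^{-z})$.

**Lemma A.1.** *With high probability:*

1. *For $v=v_{s,k}$, we have $|V_v|\sim\rho_kn/2$. For all $t\le T$,*
$$\rho_kB/4-\log^2d\le|I_t\cap V_v|\le\rho_kB+\log^2d.$$
2. *Each training noise vector satisfies $\|\xi\|^2\sim\sigma^2d$, where $\sigma\in\{\sigma_{\rm d},\sigma_{\rm b}\}$ is its scale. Distinct noise vectors satisfy $|\langle\xi,\xi'\rangle|\lesssim\tau/\sqrt d$.*
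3. *We have $\|w_s^{(0)}\|\le2\sigma_0\sqrt d$. Every feature or training noise vector $x$ satisfies $|\langle w_s^{(0)},x\rangle|\lesssim\sigma_0\sqrt\tau$.*

*Proof.* The batches are independent of the data, so the counts are binomial. Apply Bernstein's inequality to them, and Gaussian and chi-square tail bounds to the remaining quantities. Then take a union bound over polynomially many events. ∎

For both algorithms, the weights have the form
$$w_s^{(t)}=w_s^{(0)}+s\sum_{i,p}y_i\,c_{s,i,p}(t)\,x_i^{(p)}.\tag{1}$$
A visit to example $i$ at step $t$ adds $\frac{\eta_t}{B}R\,\phi'(\langle w_s^{(t-1)},x_i^{(p)}\rangle)$ to $c_{s,i,p}$. We call $R$ the *residual* of the patch.

- In vanilla SGD, $R=\psi(-m_i)>0$, where $m_i=y_if_W(X_i)$ is the current margin.
- In CutMix SGD, the patch lies in exactly one of the two mixed images, say $\tilde X$. Then $R$ is the label weight that $\tilde X$ gives to $y_i$, minus $\psi(y_if_W(\tilde X))$.

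In both cases $|R|\le1$.

Put $\bar w=w_1-w_{-1}$. By the mean value theorem,
$$h(x)=\vartheta\,\langle\bar w,x\rangle\quad\text{for some }\vartheta=\vartheta(x)\in[\beta,1].\tag{2}$$
A noise vector $\xi$ independent of $W$ satisfies, with high probability,
$$|\langle w_s,\xi\rangle|\le\sigma_{\rm d}\|\Lambda w_s\|\log d.\tag{3}$$

## Appendix B: Proofs for Vanilla SGD

We work on the event of Lemma A.1.

### B.1 Bounds for Non-Increasing Schedules

Let $\Gamma_i(t)$ be the sum of $\frac{\eta_{t'}}B\psi(-m_i)$ over the visits $t'\le t$ to example $i$. Define
$$G_v=\sum_{i\in V_v}\Gamma_i,\qquad\Gamma=\sum_i\Gamma_i,\qquad M=\max(1,\eta_1).$$
The quantities $\Gamma_i$ and $G_v$ are nondecreasing in time. For a patch $x$ of example $i$, put $J_x=G_v$ if $x$ is the feature $v$. Put $J_x=\|\xi\|^2\Gamma_i$ if $x$ has Gaussian part $\xi$.

Writing $y=y_i$, equation (1) and Lemma A.1 give
$$sy\langle w_s^{(t)},x\rangle=\sum_{t'\le t}\phi'\big(\langle w_s^{(t'-1)},x\rangle\big)\big(J_x(t')-J_x(t'-1)\big)\pm\varepsilon_x,\tag{4}$$
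where $\varepsilon_x\lesssim\sigma_0\sqrt\tau+\alpha\Gamma$. To see this, note that the omitted terms have three sources. Initialization contributes $\tilde O(\sigma_0\sqrt\tau)$. Feature noise contributes $O(\alpha\Gamma)$. Other noise vectors contribute $\tilde O(\Gamma\tau/\sqrt d)$, and $\tau/\sqrt d\ll\alpha$. For $x=v_{y,k}$ with $k\ge2$, only the initialization term is present.

The sum in (4) lies in $[\beta J_x,J_x]$. Consequently,
$$2\beta^2J_x-2\varepsilon_x\le y\,h(x)\le2J_x+2\varepsilon_x.\tag{5}$$

**Lemma B.1.** *For a non-increasing schedule and all $t\le T$,*
$$G_v\lesssim M,\qquad\varepsilon_x\lesssim\alpha M,\qquad\Gamma_i\lesssim M/\tau+\eta_1/B.$$
*Moreover, a fresh noise vector satisfies $|\langle w_s^{(t)},\xi\rangle|\ll\alpha M$ with high probability.*

*Proof.* We show by induction that $G_v\le U+2M$ for all $v$, where $U=(M+\log T)/(2\beta^2)$.

As long as this holds, $\Gamma\lesssim M$ and $\varepsilon_x\lesssim\alpha M\ll M$. By (5), every $i\in V_v$ then has $m_i\ge2\beta^2G_v-M$. A step that starts with $G_v\le U$ adds at most $M$ to $G_v$. A step that starts with $G_v>U$ has residuals at most $1/T$ on $V_v$, so it adds at most $M/T$. This closes the induction.

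Equation (5) also gives $m_i\ge\beta^2\tau\Gamma_i-M$. The same argument yields
$$\Gamma_i\le\frac{M+\log T}{\beta^2\tau}+\frac{2\eta_1}B.$$

Finally, $\sigma_{\rm d}\|\Lambda w_s\|=O(\sigma_0\sqrt\tau+\Gamma\tau/\sqrt d)\ll\alpha M$. Apply (3). ∎

### B.2 Proof of Theorem 3.1

Here $M=1$. Put $b=1+\beta^2$, and note that $\eta T\to\infty$.

**Step 1: the slopes settle.** Take $\varepsilon_x$ to bound the error in (4) at all times up to $T$. Let $\delta_x$ be the largest one-step increment of $J_x$, and put
$$e_x=(r+\varepsilon_x)/\beta+\delta_x.$$
Once $J_x\ge(r+\varepsilon_x)/\beta$, equation (4) gives $\langle w_y,x\rangle\ge r$ and $\langle w_{-y},x\rangle\le0$. From then on, the two slopes are exactly $1$ and $\beta$. The earlier increments of $J_x$ sum to at most $e_x$. Hence, at all times,
$$\langle w_y,x\rangle=J_x+O(e_x),\qquad\langle w_{-y},x\rangle=-\beta J_x+O(e_x),\qquad y\,h(x)=bJ_x+O(e_x).\tag{6}$$

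**Step 2: the most common features.** Let $v=v_{s,1}$. Since $\delta_v\le\eta\le1$, we have $e_v=O(1)$. By (5) and (6), every $i\in V_v$ satisfies
$$bG_v-O(1)\le m_i\le bG_v+O(1+\tau\Gamma_i).$$
The left inequality shows that one step increases $e^{bG_v}$ by $O(\eta)$. Thus $bG_v(T)\le\log(\eta T)+O(1)$.

For the lower bound, note that $|V_v|=\Theta(n)$ because $\rho_1\ge1/K$. At least half of the examples in $V_v$ have $\Gamma_i(T)\le2G_v(T)/|V_v|$. For these examples, $\tau\Gamma_i(T)=o(G_v(T))$. Each is visited at least $TB/(2n)$ times. Summing their contributions gives
$$G_v(T)\ge\Omega(\eta T)\,e^{-(b+o(1))G_v(T)}.$$
Together, the two bounds give $bG_v(T)\sim\log(\eta T)$.

Now take a test example with feature $v_{y,k}$ and feature noise $u=v_{s,1}$. Use (6) for $u$, Lemma B.1 for the fresh noise, and $r\ll\alpha$. With high probability,
$$yf_W(X)=y\,h(v_{y,k})+(sy+o(1))\,\alpha\log(\eta T).\tag{7}$$
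The sign $sy$ is uniform. For $k=1$, the first term diverges and $Q_1\gg1$, so the theorem holds.

**Step 3: the other features.** Fix $v=v_{y,k}$ with $k\ge2$, and put
$$\bar G=Q_k\,\alpha\log(\eta T)/b.$$
Let $t^*$ be the first step after which $G_v>\sqrt\alpha$, or $T$ if there is none. By (5), the output of $v$ is $o(1)$ at all visits up to and including $t^*$. Consider those visits for an example $i\in V_v$.

*Case $\eta/B\gg1/\tau$.* At the first visit $m_i=o(1)$, so that visit makes $\Gamma_i\sim\eta/(2B)$. Afterward, (5) gives $m_i\gtrsim\tau\eta/B\gg1$. All later residuals are therefore $d^{-\omega(1)}$, and $\Gamma_i\sim\eta/(2B)$ persists.

*Case $\eta/B=O(1/\tau)$.* Let $x$ be the dominant patch of $i$. Then $e_x=O(1)$. Lemma B.1 gives $\tau\Gamma_i\lesssim1$, so the background outputs are $o(1)$ because $\sigma_{\rm b}\ll\sigma_{\rm d}$. Thus $m_i=bJ_x+O(1)$, and each visit increases $e^{bJ_x}$ by $\Theta(\tau\eta/B)$. There are $\Theta(TB/n)$ visits by time $T$. It follows that
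$$\Gamma_i(t^*)\le(1+o(1))\,\frac{\log(\eta T\tau/n)}{b\tau},$$
with asymptotic equality if $t^*=T$.

Sum over $V_v$. In both cases $G_v(t^*)\le(1+o(1))\bar G$, with asymptotic equality if $t^*=T$.

If $G_v(T)>\sqrt\alpha$, this forces $Q_k\gg1$. Also $y\,h(v)\gg\alpha$ by (5), so (7) is positive, as required.

Otherwise $G_v(T)\sim\bar G$. By Lemma A.1,
$$\delta_v\le\eta\rho_k+(\eta/B)\log^2d=o(\bar G).$$
In the first case, the last estimate uses $B\ll\tau=o(n)$ and $\rho_kn\gg1$. In the second, it uses $\bar G=\Omega(\rho_kn/\tau)$, $\tau=o(n)$ and $\rho_kn\gg1$. Since $k\ge2$, we also have $(r+\varepsilon_v)/\beta\ll\alpha$. Equation (6) now gives
$$y\,h(v)=(1+o(1))\,Q_k\,\alpha\log(\eta T)+o(\alpha).$$
Substitute this into (7). If $Q_k\ge1+c$, the margin is positive for both values of $sy$. If $Q_k\le1-c$, its sign is $sy$. ∎

### B.3 Proof of Theorem 3.3

In the first part, $B\ll\rho_kn/\alpha\ll\tau$. The first case of Theorem 3.1 applies and gives $Q_k\gg1$.

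For the second part, note that $k\ge2$ and $B\gg1$. Lemma B.1 and (5) give
$$|h(v_{y,k})|\lesssim\sigma_0\sqrt\tau+\rho_knM(1/\tau+1/B)\ll\alpha M.\tag{8}$$

We claim that $G_v(T)=\Omega(M)$ for $v=v_{\pm1,1}$. By Lemma A.1, every batch contains $\Omega(B)$ examples of $V_v$.

If $\eta_1\ge1$, the first step proves the claim, because all initial margins are $o(1)$.

Suppose $\eta_1<1$. We may assume $G_v(T)\le1$. By (5), any $i\in V_v$ with $\tau\Gamma_i\le1$ has margin $O(1)$, and hence residual $\Omega(1)$. This applies at every first visit, so
$$G_v(T)=\Omega\Big(\sum_{t\le\min(T,\,n/B)}\eta_t\Big).$$
Since $\sum_{i\in V_v}\Gamma_i(T)\le1$, it also applies at all times to all but $\tau=o(n)$ examples of $V_v$. Each completed epoch therefore adds to $G_v$ at least $\Omega(n/B)$ times its last step size. By monotonicity, this is at least a constant times the sum of the step sizes in the next epoch. Thus
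$$G_v(T)=\Omega\Big(\sum_{n/B<t\le T}\eta_t\Big).$$
The two sums add up to at least one, which proves the claim.

By (4), $s\langle\bar w,v_{s,1}\rangle=\Omega(\beta M)$. By (2) and Lemma B.1, a fresh dominant patch $x$ with $u=v_{s,1}$ has $s\,h(x)=\Omega(\alpha\beta^2M)$ with high probability. By (8) and Lemma B.1, every other patch of a test example with feature index $k$ has output $\ll\alpha M$ in absolute value. The prediction is therefore $s$, which is independent of the label. ∎

## Appendix C: Proof for CutMix SGD

Put $\Delta=\eta\tau\gg1$ and $z_y=y\,h(v_{y,1})$.

### C.1 Basic Estimates

In the first two epochs, all coefficients in (1) have absolute value at most $\eta$. More generally, whenever they are all $\tilde O(\eta)$, Lemma A.1 gives the following three estimates.

First, for the Gaussian part $\xi$ of a training patch $(i,p)$,
$$\big|y_i\langle\bar w,\xi\rangle-(c_{1,i,p}+c_{-1,i,p})\|\xi\|^2\big|\lesssim\sigma_0\sqrt\tau+\Delta n/\sqrt d\ll\Delta.\tag{9}$$
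In particular, training background patches have outputs $\ll\Delta$ in absolute value.

Second, for $k\ge2$,
$$|\langle\bar w,v_{s,k}\rangle|\lesssim\sigma_0\sqrt\tau+\eta\rho_2n\ll\alpha\Delta.\tag{10}$$

Third, $\|\Lambda(w_s-w_s^{(0)})\|^2\lesssim\eta^2(n\tau+n^2\tau/\sqrt d)\lesssim\tau$, because $\eta\le n^{-1/2}$. By (3), a fresh noise vector satisfies
$$|\langle\bar w,\xi\rangle|\lesssim\sigma_0\sqrt\tau+\tau/\sqrt d\ll\alpha\tag{11}$$
with high probability.

Let $\bar R_y$ be half the sum of the residuals of the feature patches equal to $v_{y,1}$ in the current batch. One step changes $\langle w_s,v_{y,1}\rangle$ by $sy\,\eta\bar R_y\,\phi'(\langle w_s,v_{y,1}\rangle)+O(\alpha\eta)$. Since $\phi'$ is $(1/r)$-Lipschitz,
$$z_y(t)-z_y(t-1)=\eta\big[\kappa_y\bar R_y+O(\alpha+\eta/r)\big].\tag{12}$$
Here $\kappa_y=\sum_s\phi'(\langle w_s^{(t-1)},v_{y,1}\rangle)^2\in[2\beta^2,2]$ is determined before the step. The error term inside the brackets is $o(\beta^2)$.

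We use the following standard drift estimate.

**Lemma C.1.** *Let $(Y_t)_{t\le n}$ be adapted, with increments bounded by $a$ in absolute value, and let $\zeta$ be a stopping time. Suppose the conditional mean of $Y_t-Y_{t-1}$ is at most $-\mu$ whenever $t\le\zeta$ and $Y_{t-1}>0$, where $0<\mu\le a$. Then with high probability, for all $t\le\min(\zeta,n)$,*
$$Y_t\le\max(Y_0-\mu t/2,\,0)+\tilde O(a^2/\mu).$$

*Proof.* By Azuma's inequality and a union bound, the martingale part increases over every interval of length $m$ by at most
$$2a\sqrt m\log d\le\mu m/2+2a^2\log^2d/\mu.$$
Apply this to the interval that begins one step after the last time $Y\le0$. If there is no such time, apply it to $[0,t]$. ∎

**Mask probabilities.** Fix a patch of example $i$. Let $S_i$ be the set of positions taken from $X_i$ in the mixed image containing that patch.

The mask law is invariant under complementation, so $S_i$ has the mask law conditioned on containing the patch's position. Hence $\mathbb P(|S_i|=m)=m/36$ for $1\le m\le8$. Equivalently, draw $\lambda$ with density $2\lambda$ on $[0,1]$ and include each other position independently with probability $\lambda$. In particular, $\mathbb E|S_i|/8=17/24$.

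Suppose the partner has a uniform label and uniform positions. The mean label weight on $y_i$ is then
$$\tfrac12+\tfrac12\cdot\tfrac{17}{24}=\tfrac{41}{48},\tag{13}$$
and the partner's feature appears in the same mixed image with probability $7/24$.

### C.2 The First Epoch

Consider an ideal model in which both examples have feature index $1$, the feature $v_{y,1}$ has output $yz_y$, and all noise patches have output zero. Let $\Phi(z_1,z_{-1})$ be its expected mixed loss.

This function is symmetric and convex, with bounded first and second derivatives. For each $y$, there is a positive probability that a mixed image has a soft label and contains $v_{y,1}$ as its only feature. Hence $\Phi$ is strictly convex and coercive. Its unique minimizer has the form $(z^*,z^*)$.

In the ideal model, $\mathbb E\bar R_y=-\partial_y\Phi$. By (13), stationarity reads
$$\tfrac{17}{24}\psi(z^*)+\tfrac7{48}\psi(2z^*)+\tfrac7{96}=\tfrac{41}{48}.$$
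Since $\psi(2z^*)<1$, we obtain
$$\tfrac78<\tfrac{61}{68}<\psi(z^*)<1.\tag{14}$$

Now reveal the examples of the first epoch as they are used. Stop if $\Phi(z)>\Phi(0)+1$, or if part 2 or 3 of Lemma A.1 fails for the vectors revealed so far.

Before stopping, $z=O(1)$. By (2) and (11), the noise patches of the next batch have outputs $\ll1$ in absolute value, with high probability. That batch contains a feature of index at least $2$ with probability $O(\rho_2)\ll1$. The conditional mean of $\bar R_y$ is therefore $-\partial_y\Phi+o(\beta^2)$. By (12), the conditional drift of $\Phi(z)$ is at most
$$-2\beta^2\eta\,\|\nabla\Phi\|^2+o(\beta^2\eta).$$

Fix a small constant $\delta>0$. Apply Lemma C.1 to $Y=\Phi(z)-\min\Phi-\delta$, with $a=O(\eta)$ and $\mu=\Omega(\beta^2\eta)$. With high probability we never stop. Moreover, after $\tilde O(1/\eta)=o(n)$ steps,
$$\Phi(z)\le\min\Phi+2\delta\tag{15}$$
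for the rest of the epoch.

Let $R_i$ be the first-epoch residual of the dominant patch of example $i$. Let $R_i^*$ be its value in the ideal model at $(z^*,z^*)$, with the same labels, positions and mask. By symmetry, $R_i^*$ is independent of the label and patch positions of example $i$.

By (14), $R_i^*<0$ whenever the partner has the opposite label, $|S_i|\le7$, the feature of $i$ is visible, and the partner's feature is hidden. Therefore
$$\mathbb P(R_i^*<0)\ge\frac12\sum_{m=1}^7\frac m{36}\cdot\frac{m-1}7\cdot\frac m8=\frac{23}{144}.\tag{16}$$

With equal labels, $R_i^*>0$. With opposite labels, the ideal prediction is $\psi(z^*)$, $\psi(-z^*)$ or $1/2$. By (14), only the last of these is a multiple of $1/8$. So $R_i^*=0$ requires opposite labels and $|S_i|=4$, which gives
$$\mathbb P(R_i^*=0)\le\tfrac12\cdot\tfrac4{36}=\tfrac1{18}.\tag{17}$$

The variable $R_i^*$ takes finitely many values. Let $2c_0$ be the smallest nonzero absolute value among them.

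Call an example *exceptional* if it was used during the initial $o(n)$ steps above, or if its batch contained a feature of index at least $2$. There are $o(n)$ exceptional examples. If $\delta$ is small enough, then with high probability all other examples satisfy $|R_i-R_i^*|\le c_0$.

Take a non-exceptional example with $R_i^*\ne0$, and let $\xi_i$ be its dominant noise. By (9), until its second update,
$$\operatorname{sign}(R_i^*)\,y_i\langle\bar w,\xi_i\rangle\ge c_0\beta\Delta/2.\tag{18}$$
We say that its dominant patch *votes for* the class $y_i\operatorname{sign}(R_i^*)$.

### C.3 The Second Epoch

The *type* of an example consists of its label, its patch positions and $\operatorname{sign}(R_i^*)$. There are finitely many types, and the pairs of types in different first-epoch batches are independent and identically distributed. With high probability, the empirical type frequencies are within $o(1)$ of their probabilities.

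Condition on the first epoch. At each step of the second epoch, the unused examples form a uniformly random subset. Apply Hoeffding's inequality for sampling without replacement. With high probability, as long as at least $\log^3d$ examples remain, their type frequencies are also within $o(1)$ of these probabilities, and only an $o(1)$ fraction of them are exceptional. Call such a set *representative*.

Given a representative unused set, the next batch consists of two non-exceptional examples with independent types, up to $o(1)$ in total variation.

Put $\theta=c_0\beta^2\Delta/10\gg1$.

**Lemma C.2.** *Suppose the unused set is representative, $z_y\le\theta$ and $z_{-y}\ge-\theta$. Then the conditional drift of $z_y$ is $\Omega(\beta^2\eta)$.*

*Proof.* Every feature patch contributes at most $\theta$ to $yf_W$. By (2), either choice of $u$ satisfies $y\langle\bar w,\alpha u\rangle\le\alpha\theta/\beta$. By (2) and (18), a dominant patch voting for $-y$ therefore contributes at most $-5\theta+o(\theta)$. Background patches contribute $o(\theta)$.

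Suppose a mixed image contains exactly one dominant patch, and that patch votes for $-y$. The image contains at most two features, so $yf_W\le-2\theta$ and $\psi(yf_W)=o(1)$.

Now fix a copy of $v_{y,1}$ in example $i$, and consider the mixed image containing it. The partner's dominant position equals the feature position of $i$ with probability $1/8$, and equals the dominant position of $i$ with probability $1/8$. Up to $o(1)$, we get the following probabilities.

- The dominant patch of $i$ is the only one present with probability
$$\tfrac28\,\mathbb E\lambda+\tfrac68\,\mathbb E\lambda^2=\tfrac{13}{24}.$$
By (16), it independently votes for $-y$ with probability at least $23/144$.
- The partner's dominant patch is the only one present with probability
$$\tfrac18\,\mathbb E(1-\lambda)+\tfrac68\,\mathbb E(1-\lambda)^2=\tfrac16.$$
The partner's label is uniform. By (17), its patch independently votes for $-y$ with probability at least $17/36$.

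Bound the prediction by $1$ in all other cases. By (13), the mean residual of this copy is at least
$$\frac{41}{48}-1+\frac{13}{24}\cdot\frac{23}{144}+\frac16\cdot\frac{17}{36}-o(1)=\frac{67}{3456}-o(1).$$
The batch contains $1+o(1)$ copies of $v_{y,1}$ on average. Equation (12) completes the proof. ∎

By (15), both $z_1$ and $z_{-1}$ are positive at the start of the second epoch. Stop when either falls below $-\theta$, or when the unused set ceases to be representative. Apply Lemma C.1 to $Y=\theta-z_y$ for both values of $y$, with $a=O(\eta)$ and $\mu=\Omega(\beta^2\eta)$. With high probability, after $t$ steps of this epoch and up to the stopping time,
$$z_y\ge\min(\mu t/2,\ \theta)-\tilde O(\eta).$$
So the first stopping condition never occurs. We have $2\theta/\mu=O(\tau)=o(n)$, and the last $\log^3d$ examples change $z_y$ by only $\tilde O(\eta)$. Using (2), we conclude that
$$s\langle\bar w,v_{s,1}\rangle\ge z_s\ge\theta/2\qquad\text{for }s=\pm1\text{ and }3n/4\le T\le n.\tag{19}$$

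Take a test example with feature index $k\ge2$ and $u=v_{s,1}$. By (2), (11) and (19), its dominant patch contributes $\Omega(\alpha\beta^3\Delta)$ to $s\,f_W(X)$ with high probability. By (10) and (11), every other patch contributes $\ll\alpha\Delta$ in absolute value. The prediction is $s$, which is independent of the label. This proves the first part of Theorem 3.4.

### C.4 Subsequent Vanilla Training

Assume $\alpha n\ll\tau$. Let $\Gamma_i$ be as in Appendix B, counting only the steps after the switch to vanilla SGD. We show by induction that $\Gamma_i\le3\eta/\beta$ for all $i$.

While this holds, all coefficients are $\tilde O(\eta)$, so (9)–(11) apply. Vanilla updates from feature patches can only increase $s\langle\bar w,v_{s,1}\rangle$. Updates from feature noise change it by $\tilde O(\alpha n\eta)\ll\Delta$. Hence
$$s\langle\bar w,v_{s,1}\rangle\ge\theta/3\qquad\text{and}\qquad|\langle\bar w,\alpha u\rangle|\lesssim\alpha n\eta\ll\Delta.\tag{20}$$

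Suppose $\Gamma_i\ge2\eta/\beta$. The dominant patch of $i$ then has
$$c_{1,i,p}+c_{-1,i,p}\ge2\beta\Gamma_i-2\eta\ge2\eta.$$
By (2), (9) and (20), it contributes at least $\beta\Delta$ to the margin $m_i$. Every other patch contributes at least $-o(\beta\Delta)$. Thus $m_i\gg1$, and the residual is $d^{-\omega(1)}$.

One step adds at most $\eta/2$ to $\Gamma_i$, and there are polynomially many steps. Therefore $\Gamma_i\le2\eta/\beta+\eta/2+o(\eta)\le3\eta/\beta$, which closes the induction.

So (10), (11) and (20) hold throughout, and the test calculation at the end of Appendix C.3 applies unchanged. ∎
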